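# Limits of batch size adaptation in Riemannian variance reduction: a lower bound for monotone rules and a divergent example for R-AbaSPIDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction with batch size adaptation chooses each reference batch from the gradient norms recorded in the preceding epoch. We determine, up to an absolute constant, how small a monotone rule can make this batch, for step sizes at most $1/(2L)$ and sufficiently long epochs. If an estimate $v$ produces a step of length $\eta\varphi(\|v\|)$, the relevant statistic is the mean $H$ of the recorded norms with respect to the function $y\varphi(y)$. A batch of order $\min\{n,\sigma^2/\max\{H,\epsilon\}^2\}$ suffices on Riemannian manifolds, under the usual smoothness and mini-batch conditions. A monotone rule fails if it undercuts this by a large constant factor at even one history compatible with $L$-smoothness: for a suitable first batch size, it drives a smooth Euclidean finite sum to $+\infty$ in every realization. For unnormalized steps, this shows that the existing mean-square rule is optimal in its class. For the normalized method R-AbaSPIDER, it disproves the convergence theorem stated by Han and Gao. With $N=n$ (finite-sum) or $N=\sigma^2/\epsilon^2$ (online), the batch constant of that method must be of order $N^{1/4}$ to guarantee accuracy $\mathcal O(\epsilon)$, even after an exact first gradient, and this order suffices. Using the squared mean in place of the mean square recovers the complexity of R-SPIDER with an absolute constant.

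**Index Terms.** Riemannian optimization; non-convex optimization; variance reduction; batch size adaptation; lower bounds.

## I. Introduction

We study the problem

$$
\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2, \tag{1}
$$

where $\mathcal M$ is a Riemannian manifold and the $f_i$ are smooth and possibly non-convex. As in [1], the problem is called *online* when $n$ is too large for a full pass, and *finite-sum* otherwise.

The methods SVRG [3], SARAH [4] and SPIDER [5] have Riemannian versions R-SVRG [6], [7], R-SRG [8] and R-SPIDER [9], [10]. In Euclidean space, the recursive methods attain the optimal worst-case complexity [5], [11], [12]. All of them begin each epoch with an expensive reference gradient. Its cost can be reduced by subsampling or by a growing batch [13], [14]. Related work adapts the batch of other stochastic methods to a signal-to-noise ratio [15], [16].

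Ji et al. [2] proposed a reference batch of size $\alpha\sigma^2/\beta$. Here $\sigma^2$ bounds the gradient variance and $\beta$ is the mean squared norm of the gradient estimates in the preceding epoch. They proved that a constant $\alpha$ suffices for unnormalized steps. Han and Gao [1] extended this to manifolds, obtaining R-AbaSVRG and R-AbaSRG. They also applied the rule to R-SPIDER, whose steps are normalized. For the resulting method, R-AbaSPIDER, they stated a guarantee that is worse than that of R-SPIDER by a factor $1/\epsilon$, and they attributed the difficulty to the variable step size.

These are all sufficient conditions. They leave open whether another statistic permits smaller batches, and whether normalization is a real obstacle. Oracle lower bounds do not settle either question, because they say nothing about the batch needed after a given history. Our contributions are the following.

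- **A lower bound at each history.** For step sizes at most $1/(2L)$ and long enough epochs, we identify up to a constant the smallest monotone rule that converges from every first batch size. The bound holds separately at each history compatible with smoothness (Theorems 1 and 2, Corollary 2.1). For unnormalized steps, the answer is the rule of [1], [2].
- **Divergence of R-AbaSPIDER and a sharp threshold.** Put $N=n$ (finite-sum) or $N=\sigma^2/\epsilon^2$ (online). If $1\le\alpha\le cN^{1/4}$, there is an instance on which every iterate has gradient norm $\Omega(\sqrt N\epsilon/\alpha^2)$ and the objective tends to $+\infty$. We prove a matching upper bound on the attainable gradient norm for $\alpha$ above an absolute constant (Theorem 3).
- **A repair.** With the squared arithmetic mean in place of $\beta$, a constant $\alpha$ gives the complexity of R-SPIDER in expected gradient norm, without the factor $1/\epsilon$ (Corollary 1.1).

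Normalized and clipped SGD are known to fail when their batches are too small [17], [18], [19]. Rare large gradients are also known to mislead Adam [20]. Our question is different: we ask when a rule that increases the batch in response to small gradients can be prevented from ever doing so. The upper bounds use the telescoping over epochs introduced in [2]. The lower bound interpolates a function along a prescribed trajectory, as in [21]. It turns zero-mean errors into uphill motion, which is the principle of the ratchets studied in physics [22].

## II. Preliminaries

Let $R$ be a retraction and $\mathcal T_x^y$ an isometric vector transport. We write $\operatorname{grad}f_{\mathcal I}$ for the average component gradient over $\mathcal I$, and $[n]=\{1,\dots,n\}$. On $\mathbb R^d$ we take $R_x(\xi)=x+\xi$ and the identity transport. The letter $C$ denotes an absolute constant that may change from line to line.

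Suppose the component gradients have variance at most $\sigma^2$. A batch of size $B$ drawn without replacement then has root-mean-square error at most

$$
\rho(B):=\sigma\sqrt{\frac{n-B}{B(n-1)}}
$$

by [14, Lemma A.1]. The function $\rho$ is decreasing. It satisfies $\rho(B)\le\sigma/\sqrt B$, and $\rho(B)\ge\sigma/\sqrt{2B}$ when $B\le n/2$.

A *history* is a vector $h=(h_0,\dots,h_{m-1})\in[0,\infty)^m$. We write $M_p(h)=(\frac1m\sum_t h_t^p)^{1/p}$.

**Table I.** Rules with batch size $\alpha\sigma^2/(\text{statistic})^2$. The cited statements give the hypotheses.

| Steps | Statistic | Existing work | This work |
|---|---|---|---|
| Unnormalized | $M_2$ | Constant $\alpha$ suffices [1], [2] | Smallest safe monotone rule, up to a constant (Cor. 2.1) |
| Unnormalized | $h_{m-1}$ | — | $\alpha=\Omega(\eta Lm)$ is necessary (Cor. 2.2) |
| Normalized | $M_2$ | $\alpha\ge2$ claimed to suffice [1] | $\alpha$ of order $N^{1/4}$ is necessary and sufficient (Thm. 3) |
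| Normalized | $M_1$ | — | Constant $\alpha$ suffices (Cor. 1.1) |

## III. Overview of Algorithms

### A. Variance reduction with a general step profile

Within an epoch, a mini-batch $\mathcal I_t$ of size $b$ is drawn with replacement at each step $t\ge1$. The *anchored* and *recursive* estimators are, respectively,

$$
v_t=\operatorname{grad}f_{\mathcal I_t}(x_t)-\mathcal T_{x_0}^{x_t}\big(\operatorname{grad}f_{\mathcal I_t}(x_0)-v_0\big), \tag{2}
$$

$$
v_t=\operatorname{grad}f_{\mathcal I_t}(x_t)-\mathcal T_{x_{t-1}}^{x_t}\big(\operatorname{grad}f_{\mathcal I_t}(x_{t-1})-v_{t-1}\big). \tag{3}
$$

A *step profile* is a nondecreasing function $\varphi$ with $\varphi(0)=0$ such that $\varphi(y)/y$ is nonincreasing and lies in $(0,1]$ for $y>0$. Examples are $y$, $\min\{y,\gamma\}$ and $\gamma y/(\gamma+y)$. A *rule* is a measurable map $\mathsf B$ from histories to $[n]$.

> **Algorithm 1** (variance reduction with profile $\varphi$ and rule $\mathsf B$)
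>
> **Input:** starting point $x_0^1$, step size $\eta$, integers $m,b,S$, first batch size $B^1$.
>
> For $s=1,\dots,S$:
> 1. Draw $\mathcal B^s\subset[n]$ of size $B^s$ without replacement. Set $v_0^s=\operatorname{grad}f_{\mathcal B^s}(x_0^s)$.
> 2. For $t=0,\dots,m-1$: if $t\ge1$, compute $v_t^s$ by (2) or (3). Set $h_t^s=\|v_t^s\|$ and $x_{t+1}^s=R_{x_t^s}\big(-\eta\varphi(h_t^s)v_t^s/h_t^s\big)$, with no move if $v_t^s=0$.
> 3. Set $x_0^{s+1}=x_m^s$ and $B^{s+1}=\mathsf B(h^s)$.
>
> **Output:** $\tilde x$, drawn uniformly from $\{x_t^s:s\le S,\ t<m\}$.

### B. Batch size adaptation

For $p\in\{1,2\}$ define

$$
\mathsf B_p(h)=\min\big\{\lceil\alpha\sigma^2/M_p(h)^2\rceil,\ B_{\max}\big\}.
$$

In the finite-sum setting, $N=B_{\max}=n$. In the online setting, $N=\sigma^2/\epsilon^2\in[1,n]$ and $B_{\max}=\min\{n,\lceil\alpha_2N\rceil\}$, where $\alpha_2\ge1$.

R-AbaSVRG and R-AbaSRG use $\varphi(y)=y$ and the rule $\mathsf B_2$. So does the method called AbaSPIDER in [2], whose steps are not normalized. R-AbaSPIDER [1, Appendix VI] uses (3), the rule $\mathsf B_2$, and

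$$
\varphi(y)=\min\{y,2\epsilon\},\qquad \eta=\frac1{2\Theta n_0},\qquad m=n_0\sqrt N,\qquad \frac{\sqrt N}{n_0}\le b\le\frac{2\sqrt N}{n_0}. \tag{4}
$$

Here $n_0\ge1$ is a free parameter, and $\Theta=\max\{L,\bar L\}$ in the notation of Assumption 1 below.

## IV. Assumptions and Definitions

**Assumption 1.** The iterates stay in a totally retractive set $\mathcal X$ on which the $f_i$ are $C^2$ with bounded gradients, and $\Delta:=f(x_0^1)-\inf f<\infty$. For all $x$ and $y=R_x(\xi)$ in $\mathcal X$:

1. $\frac1n\sum_i\|\operatorname{grad}f_i(x)-\operatorname{grad}f(x)\|^2\le\sigma^2$;
2. $f(y)\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$;
3. $\frac1n\sum_i\|\operatorname{grad}f_i(y)-\mathcal T_x^y\operatorname{grad}f_i(x)\|^2\le\bar L^2\|\xi\|^2$;
4. for the anchored estimator only, $\|\xi\|/\mu\le d(x,y)\le\nu\|\xi\|$, where $d$ is the Riemannian distance.

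Item 3 is the mean-square inequality used in the proofs of [1], where $\bar L=L_l+\theta G$. Our lower bounds need only a small subclass of these problems.

**Definition 1 (Additive instance).** An additive instance consists of a starting point in $\mathbb R^d$ and components $f_i(x)=f(x)+\langle a_i,x\rangle$, where $\sum_ia_i=0$ and $\frac1n\sum_i\|a_i\|^2\le\sigma^2$. The function $f$ is $C^\infty$, has a bounded gradient, attains its minimum, and satisfies $\|\nabla^2f\|\le L$.

Such an instance satisfies our Assumption 1 with $\mathcal X=\mathbb R^d$, $\bar L=L$ and $\mu=\nu=1$. It also satisfies Assumptions 1 and 2 of [1]. For every $b$, both estimators reduce to

$$
v_t^s=\nabla f(x_t^s)+\frac1{B^s}\sum_{i\in\mathcal B^s}a_i. \tag{5}
$$

**Definition 2 (Regular history).** A history with positive entries is regular if $|h_{t+1}-h_t|\le\eta L\varphi(h_t)$ for $0\le t<m-1$.

By (5), when $\eta L\le1/2$, every nonzero history produced on an additive instance is regular.

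**Definition 3 (Properties of rules).** A rule is *monotone* if $h'\ge h$ coordinatewise implies $\mathsf B(h')\le\mathsf B(h)$. It is *symmetric* if it is invariant under permutations of the entries. With the other parameters fixed, it is *$\epsilon$-safe* if, on every additive instance and for every $B^1$, an unending run has positive probability of visiting a point with $\|\nabla f\|\le\epsilon$.

Safety is a weak requirement, since it asks for no rate of convergence.

**Definition 4 (The mean associated with a profile).** Put

$$
\psi(y)=y\varphi(y),\qquad H(h)=\psi^{-1}\Big(\frac1m\sum_{t=0}^{m-1}\psi(h_t)\Big).
$$

For unnormalized steps, $H=M_2$. For the profile in (4), we have $2\epsilon(y-2\epsilon)\le\psi(y)\le2\epsilon y$, and hence $|H-M_1|\le2\epsilon$.

As in [1], an output is *$\epsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(\tilde x)\|\le\epsilon$. The *IFO complexity* is the number of component gradients evaluated.

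## V. A Sufficient Batch Size

The upper bounds use the conditions

$$
\eta L\le\tfrac12,\qquad b\ge\begin{cases}4\eta^2\bar L^2\mu^2\nu^2m^2&\text{for (2)},\\ 4\eta^2\bar L^2m&\text{for (3)}.\end{cases} \tag{6}
$$

The parameters (4) satisfy them for the recursive estimator.

**Lemma 1 (Descent versus reference error).** Under Assumption 1 and (6), every rule satisfies

$$
\sum_{s=1}^S\mathbb E\,\psi(H(h^s))\le\frac{8\Delta}{\eta m}+128\sum_{s=1}^S\mathbb E\,\psi(\rho(B^s)).
$$

**Theorem 1 (Convergence).** Suppose Assumption 1 and (6) hold, and

$$
\rho(\mathsf B(h))\le\frac{\max\{H(h),\epsilon\}}{500}\quad\text{for every history }h.
$$

Then, for any $B^1$, the output is $\epsilon$-accurate as soon as

$$
S\ge\frac{\max\{\Delta/(\eta m),\ \psi(\rho(B^1))\}}{\psi(\epsilon/500)}.
$$

**Corollary 1.1 (Normalized steps with the arithmetic mean).** Under Assumption 1, use (3), (4) and the rule $\mathsf B_1$, with $\alpha=\alpha_2=1500^2$ and $B^1=B_{\max}$. An $\epsilon$-accurate output is obtained with IFO complexity

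$$
\mathcal O\Big(N+\frac{\Theta\Delta\sqrt N}{\epsilon^2}\Big).
$$

The proofs are in Appendix II. To first order, an epoch with history $h$ and exact gradients lowers the objective by $\eta m\psi(H(h))$. A reference error of size $\rho$ can raise it by at most a constant times $\eta m\psi(\rho)$. Theorem 1 asks that each epoch pay for the error of the next. We now show that this is also necessary.

## VI. A Necessary Batch Size

**Theorem 2 (Divergence).** There is an absolute constant $C_0$ with the following property. Let $\varphi$ be a step profile, let $\eta L\le1/2$, and let $\mathsf B$ be monotone. Suppose that a regular history $h$ and a number $g_0\ge H(h)$ satisfy

$$
\rho(\mathsf B(h))\ge C_0g_0,\qquad \eta Lm\,\varphi(g_0)\ge C_0g_0. \tag{7}
$$

In each case below there is an additive instance on $\mathbb R^{n+1}$, with $\Delta\le C_0\eta m\psi(g_0)$, on which the conclusion holds for both estimators and every $b$.

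**(a)** For a suitable $B^1\le\mathsf B(h)$, every realization of Algorithm 1 satisfies

$$
\|\nabla f(x_t^s)\|\ge2g_0\ \text{ for all }s,t,\qquad B^s\le\mathsf B(h)\ \text{ for }s\ge2,\qquad f(x_0^s)\to+\infty. \tag{8}
$$

**(b)** If $\mathsf B$ is symmetric and $B^1=n$, then (8) holds in every realization.

**(c)** If $\mathsf B$ is symmetric and $B^1$ is any prescribed size with $C_0\mathsf B(h)\le B^1<n$, then the gradient bound in (8) holds throughout the first $S$ epochs with probability at least $1-SB^1\mathsf B(h)/n$.

Parts (b) and (c) show that an accurate start does not protect a symmetric rule. Part (c) is intended for the online limit $n\to\infty$.

The proof is in Appendix III. In each epoch, the iterate descends along one coordinate, whose slopes produce a history at least as large as $h$. The rule therefore selects a small batch. The error of that batch pushes the other coordinates uphill by more than was lost in the descent. A periodic function of those coordinates makes all batches of the same size equivalent, so that the epoch repeats exactly at a higher objective value.

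**Corollary 2.1 (The smallest safe monotone rule).** Suppose $\eta L\le1/2$ and

$$
\eta Lm\,\varphi(\sigma/C_0)\ge\sigma. \tag{9}
$$

Every monotone $\epsilon$-safe rule satisfies, at every regular history $h$,

$$
\mathsf B(h)\ge\frac12\min\Big\{n,\ \frac{\sigma^2}{C_0^2\max\{H(h),\epsilon\}^2}\Big\}.
$$

Conversely, the monotone rule $\min\{n,\lceil500^2\sigma^2/\max\{H(h),\epsilon\}^2\rceil\}$ is $\epsilon$-safe.

For unnormalized steps, (9) reads $\eta Lm\ge C_0$. On additive instances, the step sizes recommended in [1] for R-AbaSVRG and R-AbaSRG equal $1/(2L)$. Thus, for $m\ge2C_0$, the mean-square rule capped at order $\sigma^2/\epsilon^2$ is optimal among monotone safe rules, up to a constant at each regular history.

For the parameters (4), condition (9) holds when $N\ge4C_0^2$ and $\sigma\le\sqrt N\epsilon$. The latter is automatic in the online setting. In this range the arithmetic-mean rule, with the same cap, is optimal in the same sense.

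One might expect the most recent norm to be a better guide than an average over a whole epoch. In the worst case it is much worse.

**Corollary 2.2 (The last norm).** Let $\varphi(y)=y$, $\eta L\le1/2$, $\eta Lm\ge C_0$ and $n\ge\sigma^2/\epsilon^2\ge4C_0^2$. The rule $\min\{n,\lceil\alpha\sigma^2/h_{m-1}^2\rceil\}$ is $\epsilon$-safe only if $\alpha\ge\eta Lm/(8C_0^2)$.

## VII. Riemannian AbaSPIDER

**Theorem 3 (Sharp threshold).** Consider Algorithm 1 with (3), (4) and the rule $\mathsf B_2$. There are absolute constants $c_1,C_1>0$ such that the following hold.

**(a)** Let $1\le\alpha\le c_1N^{1/4}$, and let $\sigma=\sqrt N\epsilon$, which is automatic in the online setting. There is an additive instance on which every realization with $B^1=n$ satisfies

$$
\|\nabla f(x_t^s)\|\ge\max\Big\{12\epsilon,\ \frac{c_1\sqrt N\epsilon}{\alpha^2}\Big\}\ \text{ for all }s,t,\qquad f(x_0^s)\to+\infty, \tag{10}
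$$

and $B^s\le C_1\alpha^4$ for $s\ge2$. The same holds on another instance with a suitable $B^1\le C_1\alpha^4$.

**(b)** In the finite-sum setting with $n$ even and $1\le\alpha\le c_1n^{1/4}$, there are a value of $\sigma$ and an additive instance on $\mathbb R^2$ for which (10) holds in every realization with $B^1=n$.

**(c)** Under Assumption 1, for $\alpha\ge2^{16}$ and any $B^1$,

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|\le C_1\Big(\epsilon+\frac{\sqrt N\epsilon}{\alpha^2}+\frac{\Theta\Delta}{S\sqrt N\epsilon}+\frac{\rho(B^1)}S\Big).
$$

The proof is in Appendix IV. The batch constant needed to guarantee accuracy $\mathcal O(\epsilon)$ is therefore of order $n^{1/4}$ in the finite-sum setting and $\sqrt{\sigma/\epsilon}$ in the online setting. For fixed $\alpha$ and small $\epsilon$, the online method can keep a gradient norm of order $\sigma/\alpha^2$ forever, while its batch size stays bounded independently of $\epsilon$.

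The theorem in [1, Appendix VI] asserts that any $\alpha\ge2$ gives $\mathbb E\|\operatorname{grad}f(\tilde x)\|^2\le\frac32\epsilon^2+\mathcal O(1/S)$. Part (a) contradicts it. In its proof, a variable factor multiplying $f(x_k)-f(x_{k+1})$ is replaced by an upper bound before telescoping. That step requires the difference to be nonnegative. The theorems of [1], [2] for unnormalized steps do not use it.

## VIII. Conclusions

Among monotone rules based on the preceding epoch, and under the conditions of Corollary 2.1, the step profile determines the best statistic up to a constant. It is the root mean square for unnormalized steps and the arithmetic mean for normalized steps. R-AbaSPIDER pairs normalized steps with the first statistic, and compensating for this requires a batch constant of order $N^{1/4}$. The examples are Euclidean with additive noise, so the obstruction does not come from curvature, vector transport or the inner mini-batches.

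Our constants are large, and the examples are worst-case constructions. We have not characterized rules that use longer memory or the directions of the gradients.

## References

[1] A. Han and J. Gao, "Variance reduction for Riemannian non-convex optimization with batch size adaptation," arXiv:2007.01494, version of July 2020.

[2] K. Ji, Z. Wang, B. Weng, Y. Zhou, W. Zhang, and Y. Liang, "History-gradient aided batch size adaptation for variance reduced algorithms," *ICML*, 2020.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[4] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[5] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

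[6] H. Zhang, S. J. Reddi, and S. Sra, "Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds," *NeurIPS*, 2016.

[7] H. Sato, H. Kasai, and B. Mishra, "Riemannian stochastic variance reduced gradient algorithm with retraction and vector transport," *SIAM J. Optim.*, 2019.

[8] H. Kasai, H. Sato, and B. Mishra, "Riemannian stochastic recursive gradient algorithm," *ICML*, 2018.

[9] J. Zhang, H. Zhang, and S. Sra, "R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate," arXiv:1811.04194.

[10] P. Zhou, X.-T. Yuan, and J. Feng, "Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds," *AISTATS*, 2019.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[12] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

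[13] R. Harikandeh, M. O. Ahmed, A. Virani, M. Schmidt, J. Konečný, and S. Sallinen, "Stop wasting my gradients: Practical SVRG," *NeurIPS*, 2015.

[14] L. Lei, C. Ju, J. Chen, and M. I. Jordan, "Non-convex finite-sum optimization via SCSG methods," *NeurIPS*, 2017.

[15] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu, "Sample size selection in optimization methods for machine learning," *Math. Program.*, 2012.

[16] H. Naganuma et al., "Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent," arXiv:2602.03001.

[17] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "Beyond convexity: Stochastic quasi-convex optimization," *NeurIPS*, 2015.

[18] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: The limits of untuned SGD and the power of adaptive methods," arXiv:2305.12475.

[19] A. Koloskova, H. Hendrikx, and S. U. Stich, "Revisiting gradient clipping: Stochastic bias and tight convergence guarantees," *ICML*, 2023.

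[20] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[21] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, 2010.

[22] M. O. Magnasco, "Forced thermal ratchets," *Phys. Rev. Lett.*, 1993.

---

# Supplementary Material

## Appendix I. Useful Lemmas

**Lemma 2 (Step profiles).** Let $k\ge1$ and $y,w\ge0$.

1. $\varphi(ky)\le k\varphi(y)$ and $k\psi(y)\le\psi(ky)\le k^2\psi(y)$.
2. $\varphi(y)w\le\psi(y)/8+8\psi(w)$.
3. If $w>0$, then $y\le w+\psi(y)/\varphi(w)$.
4. If $X\ge0$ is random and $\mathbb EX^2\le w^2$, then $\mathbb E\psi(X)\le2\psi(w)$.

*Proof.* Item 1 follows from the two monotonicity properties of $\varphi$. It also shows that $\varphi$ is continuous and that $\psi$ is an increasing bijection of $[0,\infty)$. Item 2 is clear if $w\le y/8$. Otherwise it follows from $\varphi(y)\le\varphi(8w)\le8\varphi(w)$. For item 3, note that $\psi(y)\ge y\varphi(w)$ when $y\ge w$. Item 4 is trivial if $w=0$, and otherwise follows from $\psi(X)\le\psi(w)(1+X^2/w^2)$. ∎

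From now on, put $\lambda=\eta L\le1/2$ and

$$
\Phi(y)=\int_1^y\frac{dw}{\varphi(w)}.
$$

Since $\Phi'(y)\ge1/y$, the function $\Phi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $|t|_m$ denote the distance from $t$ to $m\mathbb Z$.

**Lemma 3 (A slowly varying majorant).** Let $h$ be regular and $0<c\le1$. Define an $m$-periodic sequence $h^\sharp$ by

$$
\Phi(h_t^\sharp)=\max_{0\le j<m}\big\{\Phi(h_j)-c\lambda|t-j|_m\big\}.
$$

Then $h^\sharp\ge h$, consecutive values of $\Phi(h_t^\sharp)$ differ by at most $c\lambda$, and

$$
\sum_{t=0}^{m-1}\psi(h_t^\sharp)\le\frac5c\sum_{t=0}^{m-1}\psi(h_t).
$$

*Proof.* The first two claims are immediate. Regularity gives $h_{t+1}\ge h_t/2$, so $\varphi\ge\varphi(h_t)/2$ between $h_t$ and $h_{t+1}$. Hence $|\Phi(h_{t+1})-\Phi(h_t)|\le2\lambda$.

We claim that for every $y>0$, counting indices in $\{0,\dots,m-1\}$,

$$
\#\{t:h_t^\sharp>y\}\le(1+4/c)\,\#\{t:h_t>y\}.
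$$

This is trivial if all $h_t>y$. Otherwise, split $\{t:h_t>y\}$ into maximal intervals $I$. Each $j\in I$ is within distance $|I|$ of an index where $h\le y$. Therefore $\Phi(h_j)-\Phi(y)\le2\lambda|I|$.

If $h_t^\sharp>y$, then some $j$ satisfies $c\lambda|t-j|_m<\Phi(h_j)-\Phi(y)$. This $j$ lies in one of the intervals $I$, and $|t-j|_m<2|I|/c$. Each interval accounts for at most $(1+4/c)|I|$ indices $t$, which proves the claim. Integrating it against $d\psi(y)$ finishes the proof. ∎

Fix $1\le B<n$ and put $J=B(n-B)/n$. For a set $\mathcal B\subset[n]$ of size $B$, define the unit vector

$$
w_{\mathcal B}=J^{-1/2}\Big(\mathbf 1_{\mathcal B}-\frac Bn\mathbf 1\Big).
$$

The next lemma gives one function that measures progress along all these directions.

**Lemma 4 (A periodic coordinate).** For $\ell>0$ there is a smooth $W:\mathbb R^n\to[0,2\ell]$, periodic in each coordinate, with $\|\nabla W\|\le C$ and $\|\nabla^2W\|\le C/\ell$. For every $\mathcal B$ of size $B$ it has the following properties.

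1. $W(z+\ell w_{\mathcal B})=W(z)$ for all $z$.
2. If $\zeta\in[\ell/400,\ell/3]$ and $\sqrt J\max_{j,k}|z_j-z_k|\le\ell/2000$, then
$$
W(z+\zeta w_{\mathcal B})=\zeta+\langle z,w_{\mathcal B}\rangle,\qquad \nabla W(z+\zeta w_{\mathcal B})=w_{\mathcal B}.
$$

*Proof.* By rescaling a fixed function, choose a smooth, even, $\ell$-periodic $P\ge0$ with $|P''|\le C/\ell$, such that $P=0$ on $[-\ell/1000,\ell/1000]$ and $P(y)=y$ on $[\ell/600,2\ell/5]$. Put

$$
\omega(x)=\frac1{B(n-B)}\sum_{j<k}P\big(\sqrt J(x_j-x_k)\big).
$$

For $y\in\mathbb R^n$ we have $\sum_{j<k}(y_j-y_k)^2\le n\|y\|^2$. Since $nJ=B(n-B)$, it follows that $\|\nabla^2\omega\|\le\|P''\|_\infty$. As $\omega\ge0$, we also have $\|\nabla\omega\|^2\le2\|P''\|_\infty\,\omega$.

Let $\Gamma\le2$ be a fixed smooth nondecreasing function that equals the identity on $(-\infty,1]$ and is constant on $[2,\infty)$. Set $W=\ell\,\Gamma(\omega/\ell)$. The derivative bounds follow because $\|\nabla\omega\|\le C$ wherever $\omega\le2\ell$.

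Adding $\ell w_{\mathcal B}$ changes each argument of $P$ by $0$ or $\pm\ell$. This gives item 1.

For item 2, consider $x$ near $z+\zeta w_{\mathcal B}$. Pairs with both indices inside $\mathcal B$, or both outside, contribute zero. For $j\in\mathcal B$ and $k\notin\mathcal B$, the number $\sqrt J(x_j-x_k)$ lies in the linear range of $P$. Hence

$$
\omega(x)=\frac{\sqrt J}{B(n-B)}\sum_{j\in\mathcal B,\ k\notin\mathcal B}(x_j-x_k)=\langle x,w_{\mathcal B}\rangle<\ell,
$$

so $W(x)=\langle x,w_{\mathcal B}\rangle$ near that point. ∎

## Appendix II. Convergence Analysis

**Proof of Lemma 1.** Fix an epoch, condition on the earlier epochs, and drop the index $s$. Let $e_0=v_0-\operatorname{grad}f(x_0)$, so that $\mathbb E\|e_0\|^2\le\rho(B^s)^2$. Put $e_t=\mathcal T_{x_0}^{x_t}e_0$ for (2), and $e_t=\mathcal T_{x_{t-1}}^{x_t}e_{t-1}$ for (3). In both cases $\|e_t\|=\|e_0\|$. Define $d_t$ by

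$$
v_t=\operatorname{grad}f(x_t)+e_t+d_t. \tag{11}
$$

For (3), we have $d_0=0$, and $d_t-\mathcal T_{x_{t-1}}^{x_t}d_{t-1}$ is conditionally centered with second moment at most $\bar L^2\eta^2\varphi(h_{t-1})^2/b$. Therefore

$$
\mathbb E\|d_t\|^2\le\frac{\bar L^2\eta^2}b\sum_{j<t}\mathbb E\varphi(h_j)^2.
$$

For (2), the vector $d_t$ is conditionally centered with second moment at most

$$
\frac{\bar L^2}b\|R_{x_0}^{-1}(x_t)\|^2\le\frac{\bar L^2\mu^2\nu^2\eta^2t}b\sum_{j<t}\varphi(h_j)^2.
$$

In both cases (6) gives

$$
\sum_{t<m}\mathbb E\|d_t\|^2\le\frac14\sum_{t<m}\mathbb E\varphi(h_t)^2\le\frac14\sum_{t<m}\mathbb E\psi(h_t). \tag{12}
$$

By retraction smoothness, (11) and Lemma 2(2),

$$
\begin{aligned}
\frac{f(x_{t+1})-f(x_t)}\eta&\le-\psi(h_t)+\varphi(h_t)\big(\|e_0\|+\|d_t\|\big)+\tfrac14\varphi(h_t)^2\\
&\le-\tfrac38\psi(h_t)+8\psi(\|e_0\|)+\|d_t\|^2.
\end{aligned}
$$

The second line uses $\varphi(h_t)\|d_t\|\le\frac14\varphi(h_t)^2+\|d_t\|^2$ and $\varphi^2\le\psi$. Summing over $t$ and applying (12) and Lemma 2(4), we obtain

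$$
\mathbb E[f(x_m)-f(x_0)]\le-\frac{\eta m}8\,\mathbb E\psi(H(h))+16\eta m\,\psi(\rho(B^s)).
$$

Taking full expectations and summing over epochs proves the lemma. All expectations are finite because the component gradients are bounded. ∎

**Proof of Theorem 1.** Put $\epsilon'=\epsilon/500$. Let $X$ and $Y$ be the averages over $s\le S$ of $\mathbb E\psi(H(h^s))$ and $\mathbb E\psi(\rho(B^s))$. Lemma 1, Lemma 2(1) and the hypotheses give

$$
X\le8\psi(\epsilon')+128Y,\qquad Y\le2\psi(\epsilon')+X/500.
$$

Hence $X\le360\psi(\epsilon')$ and $Y\le3\psi(\epsilon')$. By (11), (12) and Lemma 2(3),

$$
\mathbb E\|\operatorname{grad}f(\tilde x)\|\le\Big(\epsilon'+\frac X{\varphi(\epsilon')}\Big)+\Big(\epsilon'+\frac Y{\varphi(\epsilon')}\Big)+\frac{\sqrt X}2\le375\epsilon'\le\epsilon.\qquad∎
$$

**Proof of Corollary 1.1.** We have $M_1\le H+2\epsilon\le3\max\{H,\epsilon\}$ and $\rho(B_{\max})\le\epsilon/1500$. Thus Theorem 1 applies. Here $\psi(\epsilon/500)=(\epsilon/500)^2$ and $\eta m=\sqrt N/(2\Theta)$, so $S=\mathcal O(1+\Theta\Delta/(\sqrt N\epsilon^2))$ epochs suffice. Each costs at most $B_{\max}+2mb=\mathcal O(N)$ evaluations. ∎

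## Appendix III. Proof of Theorem 2 and Its Corollaries

Fix

$$
\delta=10^{-4},\qquad c=\frac\delta{32},\qquad A=\frac{10}{c\delta^2},\qquad g=Ag_0,\qquad r=\frac g\delta,\qquad D=\eta m\varphi(r).
$$

The number $r$ will be the norm of the reference error. The constants $C$ below may depend on $\delta,c,A$, but not on $C_0$. We choose $C_0$ last and sufficiently large. By the second condition in (7),

$$
m\ge2C_0,\qquad \frac rD\le\frac{CL}{C_0}. \tag{13}
$$

### A. The slopes

Take $h^\sharp$ from Lemma 3, define $k_t$ by $\Phi(k_t)=\Phi(r)-c\lambda|t|_m$, and put

$$
q_t=\max\{g,\ h_t^\sharp,\ k_t\}.
$$

This sequence is $m$-periodic, with $q_t\ge h_t$ and $q_0\ge r$. The term $k_t$ is needed only for parts (b) and (c). Consecutive values of $\Phi(q_t)$ differ by at most $c\lambda$. Since $\Phi'(y)\ge1/y$, it follows that

$$
q_{t+1}\le2q_t,\qquad |q_{t+1}-q_t|\le c\lambda\varphi(2q_t)\le2c\lambda\varphi(q_t). \tag{14}
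$$

Call $t\in\{0,\dots,m-1\}$ *steep* if $q_t>g$, and *gentle* otherwise. If $k_t>g$, then $|t|_m<r/(c\lambda\varphi(g))$. By (7), the number of such indices is at most $3r/(c\lambda\varphi(g))\le Cm/C_0$. Lemma 3 and Lemma 2(1) now give

$$
\sum_{t\text{ steep}}\psi(q_t)\le\frac{5m}c\psi(g_0)+\frac{Cm}{C_0}\psi(r)\le\Big(\frac{\delta^2}2+\frac C{C_0}\Big)m\psi(g)\le\delta^2m\psi(g). \tag{15}
$$

In particular, at most $\delta^2m$ indices are steep.

### B. The trajectory of one epoch

Put $a=\delta D/100$. Choose a smooth $\kappa:\mathbb R\to[0,r/2]$, supported in $[a,4a]$ and equal to $r/2$ on $[2a,3a]$, with

$$
|\kappa'|\le Cr/D,\qquad|\kappa''|\le Cr/D^2.
$$

Starting from $u_0=\zeta_0=0$, define for $0\le t<m$

$$
r_t=r-\kappa(u_t),\qquad h_t^*=\sqrt{q_t^2+r_t^2},\qquad\eta_t=\eta\,\frac{\varphi(h_t^*)}{h_t^*},
$$

$$
p_t=\eta_tq_t,\qquad p_t'=\eta_tr_t,\qquad u_{t+1}=u_t+p_t,\qquad\zeta_{t+1}=\zeta_t+p_t'.
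$$

Set $U=u_m$ and $\ell=\zeta_m$. Note that $h^*\ge h$, and that $h^*$ depends only on $h,g_0,\varphi,\eta,L,m$.

We have $r_t\in[r/2,r]$ and $q_t\ge\delta r$, and $\varphi(y)/y$ is nonincreasing. Hence, for every $t$,

$$
p_t\le\eta\varphi(q_t),\qquad p_t'\le D/m,\qquad p_t'\le p_t/\delta. \tag{16}
$$

For gentle $t$ we have $q_t=\delta r$ and $h_t^*\le2r$, so

$$
p_t'\ge D/(4m),\qquad p_t\le2\delta p_t'. \tag{17}
$$

At least $m/2$ indices are gentle. Therefore $D/8\le\ell\le D$ and $U\ge\delta\ell>4a$.

By (15) and (16), the steep steps satisfy

$$
\sum_{t\text{ steep}}p_t\le\frac\eta g\sum_{t\text{ steep}}\psi(q_t)\le\delta^2D=\frac a{100}.
$$

A gentle step has $p_t\le2\delta D/m\le a/100$, by (13). We draw two consequences.

First, if $u_t\in[a,4a]$, then $0.99a/(2\delta)\le\zeta_t\le4a/\delta$. Thus

$$
u_t\in[a,4a]\quad\Longrightarrow\quad\zeta_t\in[\ell/400,\ \ell/3]. \tag{18}
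$$

Second, let $\mathcal G$ be the set of gentle $t$ with $[u_t,u_{t+1}]\subset[2a,3a]$. These intervals have total length at least $0.97a$. By (17),

$$
\sum_{t\in\mathcal G}p_t'\ge D/400. \tag{19}
$$

Finally, $h_t^*\le2q_t/\delta$ gives $p_t\ge\delta\eta\varphi(q_t)/2$. Combining this with (14) yields

$$
|q_{t+1}-q_t|\le Lp_t/8. \tag{20}
$$

### C. The instance

Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$. On $[u_t,u_{t+1}]$ define

$$
Q(u)=q_t+(q_{t+1}-q_t)\,\chi\Big(\frac{u-u_t}{p_t}\Big),\qquad Z(u)=\zeta_t+p_t'\,\chi\Big(\frac{u-u_t}{p_t}\Big).
$$

Both functions are smooth on $[0,U]$, and all their derivatives vanish at the nodes $u_t$. By (16) and (20), we have $|Q'|\le L/4$, $0\le Z'\le2/\delta$ and $0\le Z\le\ell$.

Define $V$ on $[0,U]$ by $V(0)=0$ and

$$
V'=-Q-\kappa'Z.
$$

Extend $V'$ and $\kappa$ with period $U$ to $[0,\infty)$. For $u<0$, put $V'=-q_0$ and $\kappa=0$. These extensions are smooth, because $q_m=q_0$ and $\kappa$ vanishes near $0$ and $U$.

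By (14), (15) and (16),

$$
\int_0^UQ\le2\sum_tp_tq_t\le2\eta\sum_t\psi(q_t)\le2(1+\delta^2)\eta m\psi(g)\le3\delta rD.
$$

Integration by parts and (19) show that $V$ rises over each period:

$$
V(U)=\int_0^U\kappa Z'-\int_0^UQ\ge\frac{rD}{800}-3\delta rD>0. \tag{21}
$$

The same computation on $[0,u]$ gives $V(u)\ge-3\delta rD-r\ell/2\ge-rD$ for $u\in[0,U]$. Hence $V\ge-rD$ everywhere, and $V(u)\to+\infty$ as $|u|\to\infty$.

Now put $B=\mathsf B(h^*)$. Monotonicity gives $B\le\mathsf B(h)$, so the first condition in (7) implies

$$
\rho(B)\ge r. \tag{22}
$$

This is the only use of that condition. In particular $B<n$. Take $W$ from Lemma 4 for this $B$ and $\ell$. For $(u,z)\in\mathbb R\times\mathbb R^n$, with $\bar z=\frac1n\sum_jz_j$, define

$$
f(u,z)=V(u)+\kappa(u)W(z),\qquad f_i(u,z)=f(u,z)-\frac{rB}{\sqrt J}\,(z_i-\bar z). \tag{23}
$$

The starting point is $(0,0)$.

We check Definition 1. The linear terms average to zero. By (22), their variance is

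$$
\frac{r^2B^2}J\cdot\frac{n-1}n=\frac{\sigma^2r^2}{\rho(B)^2}\le\sigma^2.
$$

For $u\in[0,U]$, the blocks of $\nabla^2f$ are

$$
-Q'-\kappa'Z'+\kappa''(W-Z),\qquad\kappa'\nabla W,\qquad\kappa\nabla^2W.
$$

They repeat periodically for $u\ge0$ and vanish for $u<0$. By Lemma 4 and (13), $\|\nabla^2f\|\le L/4+Cr/D\le L$. The gradient is bounded. The minimum is attained because $f\ge V$ and $W$ is periodic in each coordinate. Finally,

$$
\Delta\le rD=\eta m\psi(r)\le C\eta m\psi(g_0).
$$

### D. Proof of part (a)

Take $B^1=B$. By (23), a batch $\mathcal B$ of size $B$ has error exactly $(0,-rw_{\mathcal B})$. We prove by induction that $B^s=B$ and

$$
x_t^s=\Big((s-1)U+u_t,\ \ \ell\sum_{j<s}w_{\mathcal B^j}+\zeta_tw_{\mathcal B^s}\Big). \tag{24}
$$

Suppose this holds at $(s,t)$ with $t<m$, and write $w=w_{\mathcal B^s}$. If $u_t\notin[a,4a]$, then $\kappa(u_t)=\kappa'(u_t)=0$. Otherwise, (18) and both parts of Lemma 4 give $W=\zeta_t=Z(u_t)$ and $\nabla W=w$ at this point. In either case

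$$
\nabla f(x_t^s)=\big(-q_t,\ \kappa(u_t)w\big).
$$

By (5), $v_t^s=(-q_t,-r_tw)$. Thus $h_t^s=h_t^*$, and the step is $(p_t,p_t'w)$. This proves (24) at $t+1$. At the end of the epoch, $B^{s+1}=\mathsf B(h^*)=B$, and (24) at $(s,m)$ is (24) at $(s+1,0)$. The induction is complete.

It follows that $\|\nabla f(x_t^s)\|\ge q_t\ge g\ge2g_0$. By (21), $f(x_0^s)=(s-1)V(U)\to+\infty$. ∎

### E. Proof of parts (b) and (c)

We change $V$ on $u<0$ so that the first epoch produces a cyclic shift of $h^*$ and ends at $u=0$.

By (23), the first reference error has the deterministic norm $r'=r\rho(B^1)/\rho(B)$. In case (b), $r'=0$. In case (c), $r'\le r\sqrt{B/B^1}\le r/4$. Read indices modulo $m$, which is consistent because $\kappa(0)=\kappa(U)=0$. Put

$$
\tilde q_t=\sqrt{q_t^2+r_t^2-r'^2}\ \ge q_t.
$$

Since $r_t\ge2r'$, the partial derivatives of this expression in $q_t$ and $r_t$ are at most $1$ and $2$. By (13) and (20),

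$$
|\tilde q_{t+1}-\tilde q_t|\le\big(L/8+2\|\kappa'\|_\infty\big)p_t\le\tfrac L2\,\eta_t\tilde q_t. \tag{25}
$$

We have $\tilde q_0\ge q_0$. For $t\in\mathcal G$, we have $\tilde q_t\le\sqrt{g^2+r^2/4}<r\le q_0$. Hence there is an index $j$ such that $q_0$ lies between $\tilde q_{j-1}$ and $\tilde q_j$.

Define nodes $\tilde u_0<\dots<\tilde u_m=0$ by

$$
\tilde u_{t+1}-\tilde u_t=\eta_{j+t}\,\tilde q_{j+t}.
$$

Prescribe $V'(\tilde u_t)=-\tilde q_{j+t}$ for $t<m$, and keep $V'(0)=-q_0$ and $V(0)=0$. Interpolate $V'$ with $\chi$ as before, and let it be constant to the left of $\tilde u_0$. By (25) and the choice of $j$, we have $|V''|\le L$ on $u<0$.

Start at $(\tilde u_0,0)$. The modified function is again an additive instance. By (25), each prescribed slope is at most twice the preceding one in absolute value. Since $h_t^*\le2\max\{q_t,r\}$,

$$
V(\tilde u_0)\le2\eta\sum_t\psi(h_t^*)\le8\eta\sum_t\big(\psi(q_t)+\psi(r)\big)\le9rD.
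$$

Thus $\Delta\le10rD\le C_0\eta m\psi(g_0)$.

On $u<0$ we have $f=V(u)$. By induction, the iterate $x_t^1$ has first coordinate $\tilde u_t$, and

$$
\|v_t^1\|=\big(\tilde q_{j+t}^2+r'^2\big)^{1/2}=h_{j+t}^*.
$$

Symmetry of the rule gives $B^2=B$. The epoch ends at $(0,z^\circ)$, where

$$
z^\circ=\frac{\xi}{\sqrt J}\Big(\mathbf 1_{\mathcal B^1}-\frac{B^1}n\mathbf 1\Big),\qquad \xi=\frac{rB}{B^1}\sum_{t<m}\eta_t\le\frac{2\ell B}{B^1}.
$$

In case (b), $z^\circ=0$, and the run continues exactly as in part (a).

In case (c), we may assume $B^1\le n-B$, since otherwise $B^1B\ge n$ and the probability bound is vacuous. We have $\xi\le2\ell/C_0\le\ell/2000$, so Lemma 4(2) applies with $z=z^\circ$. Every batch $\mathcal B$ of size $B$ that is disjoint from $\mathcal B^1$ satisfies

$$
\langle z^\circ,w_{\mathcal B}\rangle=-\xi',\qquad\text{where }\ \xi'=\frac{\xi B^1}{n-B}\in[0,\xi].
$$

The number $\xi'$ is deterministic. Replace $W$ by $W+\xi'$ in (23). This preserves the bounds above and leaves the first epoch unchanged. The induction of part (a) now applies from the second epoch, with $z$ shifted by $z^\circ$, for as long as the batches avoid $\mathcal B^1$. Each batch meets $\mathcal B^1$ with conditional probability at most $BB^1/n$. A union bound completes the proof. ∎

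### F. Proofs of the corollaries

**Corollary 2.1.** Put $g_0=\max\{H(h),\epsilon\}$, and suppose the stated lower bound fails. Then $\mathsf B(h)<n/2$ and $\rho(\mathsf B(h))\ge C_0g_0$. Since $\rho\le\sigma$, this forces $g_0\le\sigma/C_0$. As $\varphi(y)/y$ is nonincreasing, (9) gives the second condition in (7). By Theorem 2(a), the rule is not $\epsilon$-safe.

The converse follows from Theorem 1. The condition on $b$ is not needed, because by (5) the run on an additive instance does not depend on $b$. ∎

**Corollary 2.2.** The history

$$
h_t=\epsilon\sqrt{\lambda m/2}\,(1+\lambda)^{t-m+1}
$$

is regular and has $M_2(h)\le\epsilon$. If the rule is safe, Corollary 2.1 gives

$$
\frac{2\alpha\sigma^2}{\lambda m\epsilon^2}+1\ge\mathsf B(h)\ge\frac{\sigma^2}{2C_0^2\epsilon^2}\ge2.
$$

Hence $\alpha\ge\lambda m/(8C_0^2)$. ∎

## Appendix IV. Proof of Theorem 3

Put $\Sigma=\sqrt N\epsilon$.

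**Part (a).** On additive instances $\Theta=L$, so (4) gives $2\epsilon\lambda=\Sigma/m$. Let $K=162C_0^2$, $c_1=6/K^2$ and $\tau=K\alpha$. The hypothesis on $\alpha$ implies $\tau^2\le\sqrt N/2$. Hence $m\ge\tau$ and $y:=\Sigma/\tau^2\ge2\epsilon$. Consider the history

$$
h_t=\max\Big\{\Sigma\Big(\frac1\tau-\frac tm\Big),\ y\Big\},\qquad0\le t<m.
$$

Its entries are at least $2\epsilon$ and its increments are at most $\Sigma/m$ in absolute value. It is therefore regular, and $H(h)=M_1(h)$.

At most $2m/\tau$ entries exceed $y$, and none exceeds $\Sigma/\tau$. At least $m/(2\tau)$ entries are at least $\Sigma/(2\tau)$. Thus

$$
H(h)\le3y=:g_0,\qquad M_2(h)^2\ge\frac{\Sigma^2}{8\tau^3}=\frac{K\alpha y^2}8. \tag{26}
$$

With $\sigma=\Sigma$, this gives

$$
\mathsf B_2(h)\le\lceil8\tau^4/K\rceil\le9\tau^4/K=9K^3\alpha^4\le n/2.
$$

Consequently,

$$
\rho(\mathsf B_2(h))\ge y\sqrt{K/18}=C_0g_0,\qquad\lambda m\varphi(g_0)=\Sigma=\tau^2g_0/3\ge C_0g_0.
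$$

The rule $\mathsf B_2$ is monotone and symmetric, so Theorem 2(a) and (b) apply. They give (10), because $2g_0=6y=c_1\Sigma/\alpha^2\ge12\epsilon$. They also give $B^s\le9K^3\alpha^4$ for $s\ge2$.

**Part (b).** Use the same $h$ and $g_0$, and construct $h^*$ as in Appendix III. In the finite-sum setting, none of these depends on $\sigma$. We may therefore choose

$$
\sigma^2=\frac{nM_2(h^*)^2}{2\alpha},
$$

so that $B=\mathsf B_2(h^*)=n/2$. By (26),

$$
\rho(B)=\frac\sigma{\sqrt{n-1}}\ge\frac{M_2(h)}{\sqrt{2\alpha}}\ge C_0g_0\ge r.
$$

Thus (22) holds. With $P$ from the proof of Lemma 4, replace (23) by the following functions of $(u,z)\in\mathbb R^2$:

$$
f=V(u)+\kappa(u)P(z),\qquad f_1=f-(n-1)rz,\qquad f_i=f+rz\quad(i\ge2).
$$

The variance is $(n-1)r^2\le\sigma^2$. A batch of size $n/2$ has error $(0,-rw)$, where $w=1$ if it contains the index $1$ and $w=-1$ otherwise.

The function $P$ satisfies $0\le P\le C\ell$, $|P'|\le C$ and $|P''|\le C/\ell$. It is $\ell$-periodic and even, so $P(\zeta w)=\zeta$ and $P'(\zeta w)=w$ for $\zeta\in[\ell/400,\ell/3]$. These are the only properties of $W$ used in the proofs of Theorem 2(a) and (b). Those proofs therefore give (10).

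**Part (c).** Within an epoch, use (11) and put $\hat h_t=\|\operatorname{grad}f(x_t)+e_t\|$. By isometry of the transport and Assumption 1(3),

$$
|\hat h_{t+1}-\hat h_t|\le\big\|\operatorname{grad}f(x_{t+1})-\mathcal T_{x_t}^{x_{t+1}}\operatorname{grad}f(x_t)\big\|\le2\epsilon\eta\bar L\le\Sigma/m.
$$

Now let $\tau=\alpha/2^{16}\ge1$. Averaging over $\lceil m/\tau\rceil$ consecutive indices that include a maximizer of $\hat h$ gives

$$
\max_t\hat h_t\le\tau M_1(\hat h)+\Sigma/\tau.
$$

Since $M_2(\hat h)^2\le M_1(\hat h)\max_t\hat h_t$, we obtain

$$
M_2(\hat h)\le\sqrt\tau\,\big(M_1(\hat h)+\Sigma/\tau^2\big).
$$

Let $\bar d=(\frac1m\sum_t\|d_t\|^2)^{1/2}$. By (12), $\mathbb E\bar d\le\epsilon$. Since $|h_t-\hat h_t|\le\|d_t\|$,

$$
M_2(h)\le\sqrt\tau\,\big(M_1(h)+2\bar d+\Sigma/\tau^2\big).
$$

The rule satisfies $\rho(\mathsf B_2(h))\le\epsilon+M_2(h)/\sqrt\alpha$, and $\sqrt{\tau/\alpha}=1/256$. Let $X$ and $Y$ be the averages over $s\le S$ of $\mathbb EM_1(h^s)$ and $\mathbb E\rho(B^s)$. Then

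$$
Y\le\frac{\rho(B^1)}S+\epsilon+\frac{X+2\epsilon+\Sigma/\tau^2}{256}.
$$

Lemma 1 and the bounds $2\epsilon(y-2\epsilon)\le\psi(y)\le2\epsilon y$ give

$$
X\le2\epsilon+\frac{8\Theta\Delta}{S\Sigma}+128Y.
$$

Substituting the first inequality into the second leaves $X/2$ on the right, which can be absorbed. Hence

$$
X+Y\le C\Big(\epsilon+\frac\Sigma{\alpha^2}+\frac{\Theta\Delta}{S\Sigma}+\frac{\rho(B^1)}S\Big).
$$

Finally, (11) and (12) give $\mathbb E\|\operatorname{grad}f(\tilde x)\|\le X+Y+\epsilon$. ∎
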